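# The Worst-Case Rate of the Relaxed Bregman Method as a Function of the Relaxation Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pierro and Iusem relaxed Bregman's method by moving each constraint toward the current iterate, and proved that convergence survives. We ask what is gained by doing so. We consider strongly convex Bregman functions and zero initial multipliers, and measure the error against the size of one Kuhn–Tucker vector. Under most violated constraint control with a constant parameter $\alpha\in(0,1)$, the worst squared error after $N$ steps has exact order $N^{-(1-\alpha)/(3-\alpha)}$. This order is attained with $O(\log^3N)$ constraints. If there are at most $m$ constraints, with $m\ge2$ fixed, the order is $N^{-1+o(1)}$ for every such $\alpha$. The worst error does not tend to zero when $\alpha=1$, nor under cyclic control for any $\alpha\in(0,1]$. The problems giving the lower bounds depend on $N$.

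**Key Words.** Bregman's method, underrelaxation, most violated constraint control, worst-case complexity, greedy algorithms.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad\text{s.t. } Ax\le b,\quad x\in\bar S,\tag{1}$$

where $f$ is a Bregman function with zone $S\subseteq\mathbb R^n$ and $A$ has $m$ rows. Bregman's method (Refs. 1 and 2) treats one constraint at a time, by a nonorthogonal projection and a correction of one multiplier. De Pierro and Iusem (Ref. 3) project instead on a parallel hyperplane, so that only a fraction $\alpha\in(0,1]$ of the residual is removed. They prove convergence under almost cyclical control. Convergence results for related methods and other controls appear in Refs. 4–6.

These results show that underrelaxation does no harm. We ask what it achieves: *how does the guaranteed accuracy after $N$ steps depend on $\alpha$?*

Let $f$ be strongly convex with modulus $\mu$, and let the rows of $A$ have norm at most one. Let $x^*$ be the solution and $z^*$ a Kuhn–Tucker vector. For the method started from zero multipliers, put

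$$e_N=\mu^2\|x^N-x^*\|^2/\|z^*\|_1^2.\tag{2}$$

For constant $\alpha$, the supremum of $e_N$ over the problems of Definition 2.1 behaves as follows.

| Control | Parameter | Constraints | Worst value of $e_N$ |
|---|---|---|---|
| most violated | $0<\alpha<1$ | any number | exact order $N^{-(1-\alpha)/(3-\alpha)}$ |
| most violated | $0<\alpha<1$ | at most $m$, with $m\ge2$ fixed | $N^{-1+o(1)}$ |
| most violated | $\alpha=1$ | three | bounded away from zero |
| cyclic | $0<\alpha\le1$ | four | bounded away from zero |

Thus the relaxation parameter determines the exponent of the dimension-free rate. With a fixed number of constraints, at least three, the exponent jumps from zero to one as soon as $\alpha<1$.

The usual estimates for dual ascent need more information than (2) contains. The linear rates of Luo and Tseng (Ref. 7) rest on an error bound for the given problem. The $O(1/N)$ bound for greedy coordinate descent (Ref. 8) involves the diameter of a dual level set, which $\mu$ and $z^*$ do not control.

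The closest results come from greedy approximation. For $f=\frac12\|\cdot\|^2$ and equality constraints, the method with most violated constraint control is matching pursuit with shrinkage. For $\alpha=1$, DeVore and Temlyakov (Ref. 9) proved $e_N=O(N^{-1/3})$ in that case. Klusowski and Siegel (Ref. 10) showed that the sharp exponent for the unsquared error is about $0.182$ and that shrinkage improves it. They left the exponent open for small $\alpha$.

For smooth convex functions, Temlyakov (Ref. 11, Theorem 5.2) obtained an upper bound with exponent $(1-b)/(3-b)$. His algorithm computes its step from a known modulus of smoothness and a tuning parameter $b$. Our Theorem 4.1 adapts his argument, and we claim little novelty for it. Our main contributions are the matching lower bound for every $\alpha$ (Theorem 5.1) and the nearly $1/N$ bound, uniform in $f$, for fixed $m$ (Theorem 4.2). We know of no earlier counterpart of either.

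Section 2 defines the class of problems and gives a way of constructing its members. Section 3 recalls the algorithm. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 discusses their scope.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e^i$ is the $i$th coordinate vector, and $a^i$ is the $i$th row of $A$.

## 2. Strongly Convex Bregman Functions

We use the terms *Bregman function* and *strongly zone consistent* as in Definitions 2.1 and 2.3 of Ref. 3. In particular, $S$ is open and convex, and $f$ is strictly convex and continuous on $\bar S$ and continuously differentiable on $S$. Strong zone consistency keeps the iterates in $S$, and is automatic when $S=\mathbb R^n$. Write

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

**Definition 2.1.** Problem (1) is *admissible with modulus* $\mu>0$ if:

(i) $f$ is a Bregman function, strongly zone consistent with respect to each hyperplane $\langle a^i,x\rangle=b_i$;

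(ii) $D(x,y)\ge(\mu/2)\|x-y\|^2$ on $\bar S\times S$, and $0<\|a^i\|\le1$ for all $i$;

(iii) there is $x^0\in S$ with $\nabla f(x^0)=0$;

(iv) there are a solution $x^*$ and a nonzero vector $z^*\ge0$ such that

$$f(x^*)\le f(x)+\langle z^*,Ax-b\rangle,\qquad x\in\bar S.\tag{3}$$

The excluded case $z^*=0$ is trivial, since then $x^0=x^*$.

Our main examples use points $x=(r,t)\in\mathbb R^m\times\mathbb R$ and the constraints

$$r_i\le0,\qquad\text{for each of the } m \text{ coordinates } i.\tag{4}$$

Their objective functions come from the following smoothed form of standard convex interpolation; compare Ref. 12.

**Proposition 2.1.** Let finitely many triples $(x^j,z^j,L_j)$ be given, with $x^j=(r^j,t_j)$, $z^j\in\mathbb R^m$ and $L_j\in\mathbb R$. Suppose that, for some $\mu>0$,

$$E_{jk}:=L_j-L_k+\langle z^k-z^j,r^j\rangle>(\mu/2)\|x^j-x^k\|^2,\qquad j\ne k.\tag{5}$$

Then there is a $C^\infty$ Bregman function with zone $\mathbb R^{m+1}$, strongly convex with modulus $\mu$, such that

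$$\nabla f(x^j)=-(z^j,0),\qquad f(x^j)+\langle z^j,r^j\rangle=L_j.$$

**Proof.** Put $\varphi_k(x)=L_k-\langle z^k,r\rangle+(\mu/2)\|x-x^k\|^2$. By (5), $\max_k\varphi_k=\varphi_j$ near $x^j$. The function $g=\max_k\varphi_k-(\mu/2)\|\cdot\|^2$ is a maximum of affine functions, and is affine near each $x^j$.

Convolve $g$ with an even $C^\infty$ probability density of sufficiently small support, and add $(\mu/2)\|\cdot\|^2$. The resulting $f$ is smooth and strongly convex, and equals $\varphi_j$ near $x^j$. By Theorem 5.1 of Ref. 3, a strictly convex $C^2$ function on the whole space with $f(x)/\|x\|\to\infty$ is a Bregman function. □

Suppose that one triple, indexed by $*$, has $r^*=0$ and $0\ne z^*\ge0$, and that another has $z^j=0$. Then minimizing $f$ subject to (4) is an admissible problem. Its solution is $x^*$, and $z^*$ is its only Kuhn–Tucker vector.

## 3. Relaxed Method and Its Controls

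Let $0<\epsilon\le\alpha_k\le1$. Start from $x^0$ and $z^0=0$, and write $r^k=Ax^k-b$. At step $k$, select an index $i=i(k)$. Let $\beta_k$ be the unique number for which the equations

$$\nabla f(x)=\nabla f(x^k)+\beta_ka^i,\qquad\langle a^i,x\rangle-b_i=(1-\alpha_k)r^k_i\tag{6}$$

have a solution $x\in S$. Then set

$$c_k=\min\{z_i^k,\beta_k\},\qquad\nabla f(x^{k+1})=\nabla f(x^k)+c_ka^i,\qquad z^{k+1}=z^k-c_ke^i.\tag{7}$$

Call the step *full* if $c_k=\beta_k$. Define

$$L_k=f(x^k)+\langle z^k,r^k\rangle,\qquad\Delta_k=f(x^*)-L_k.$$

**Proposition 3.1.** For any selection of indices:

(i) $z^k\ge0$ and $\nabla f(x^k)=-A^Tz^k$;

(ii) $\beta_kr^k_{i(k)}<0$ whenever $r^k_{i(k)}\neq0$;

(iii) $r^{k+1}_{i(k)}=(1-\gamma_k)r^k_{i(k)}$ with $0\le\gamma_k\le\alpha_k$, and $\gamma_k=\alpha_k$ for a full step;

(iv) $\Delta_k\ge D(x^*,x^k)$.

**Proof.** These are Propositions 2.2, 4.2–4.4 and 4.6 of Ref. 3, whose proofs do not use the control. □

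A constraint violates the optimality conditions if it is not satisfied, or if it is slack while its multiplier is positive. Accordingly, put

$$v_i^k=\begin{cases}r_i^k,&z_i^k>0,\\ \max\{r_i^k,0\},&z_i^k=0,\end{cases}\qquad\tau_k=\max_i|v_i^k|.$$

The *most violated constraint control* selects the first $i$ with $|v^k_i|=\tau_k$. If $\tau_k=0$, then $x^k=x^*$ and $\Delta_k=0$, and the iterates are kept fixed. The *cyclic control* selects $1,\dots,m$ repeatedly.

**Observation 3.1.** Suppose that, for some $\lambda>0$ and $x'\in S$,

$$\nabla f(x')=-A^T(z^k+\lambda e^i),\qquad\langle a^i,x'\rangle-b_i=(1-\alpha_k)r_i^k.$$

If $i(k)=i$, then $c_k=\beta_k=-\lambda$, and the next iterate is $(x',z^k+\lambda e^i)$. We use this to identify the iterates in Section 5.

## 4. Upper Bounds on the Error

In this section the problem is admissible, the most violated constraint control is used, and

$$0<\epsilon\le\alpha_k\le\alpha<1.\tag{8}$$

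Fix $N\ge1$. We may assume $\Delta_N>0$, since otherwise $e_N=0$. Put

$$\theta=1-\alpha,\qquad R=\|z^*\|_1,\qquad\lambda_k=|c_k|,\qquad d_k=\Delta_k-\Delta_{k+1},\qquad\ell_k=R+\sum_{j<k}\lambda_j.$$

Note that $\|z^*-z^k\|_1\le\ell_k$.

**Proposition 4.1.** For all $j,k\le N$,

$$\Delta_k-\Delta_j\le\langle z^j-z^k,v^k\rangle,\qquad\Delta_k\le\langle z^*-z^k,v^k\rangle\le\tau_k\ell_k.\tag{9}$$

**Proof.** Proposition 3.1(i) gives

$$D(x^k,x^j)=L_k-L_j+\langle z^j-z^k,r^k\rangle,\tag{10}$$

and the left side is nonnegative. Taking $x=x^k$ in (3) gives $\Delta_k\le\langle z^*-z^k,r^k\rangle$. Finally, $\langle z-z^k,r^k\rangle\le\langle z-z^k,v^k\rangle$ for every $z\ge0$. □

**Proposition 4.2.** Each of the first $N$ steps satisfies

$$d_k\ge\theta\tau_k\lambda_k.\tag{11}$$

At least $N/2$ of them are full, and these satisfy $d_k\ge\mu\epsilon^2\tau_k^2/2$.

**Proof.** For $i=i(k)$, we have $|r_i^k|=\tau_k$, and $z_i^{k+1}-z_i^k$ has the sign of $r_i^k$. By (10) and Proposition 3.1(iii),

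$$d_k=D(x^{k+1},x^k)+(1-\gamma_k)\tau_k\lambda_k.$$

This proves (11). For a full step,

$$\|x^{k+1}-x^k\|\ge|r_i^{k+1}-r_i^k|\ge\epsilon\tau_k,$$

which gives the second estimate.

We count steps as in Ref. 8. A step that is not full turns a positive multiplier into zero. A full step creates at most one positive multiplier. Since $z^0=0$, at least half of the steps are full. □

**Proposition 4.3.** Let $\delta_k=\mu\Delta_k/(2R^2)$. Then

$$\delta_0\le1,\qquad e_N\le4\delta_N,\qquad\delta_N\le\frac{2}{\epsilon^2N}\Big(\frac{\ell_N}{R}\Big)^2.\tag{12}$$

**Proof.** Proposition 3.1(iv) gives $\|x^k-x^*\|^2\le2\Delta_k/\mu$, hence the second inequality. The first follows from

$$\Delta_0\le\langle z^*,r^0\rangle\le\langle z^*,A(x^0-x^*)\rangle\le R\sqrt{2\Delta_0/\mu}.$$

For a full step, (9) and Proposition 4.2 give $\delta_k-\delta_{k+1}\ge\epsilon^2\delta_k^2R^2/\ell_k^2$. Thus $1/\delta_k$ increases by at least $\epsilon^2R^2/\ell_N^2$. It does not decrease at the other steps, and summation completes the proof. □

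It remains to control $\ell_N$. The first way of doing so follows Refs. 9 and 11.

**Theorem 4.1.** For an admissible problem, under most violated constraint control and (8),

$$e_N\le4\Big(\frac{2}{\epsilon^2N}\Big)^{(1-\alpha)/(3-\alpha)}.$$

**Proof.** By (9), (11) and the concavity of $s\mapsto s^\theta$,

$$\Delta_{k+1}\le\Delta_k(1-\theta\lambda_k/\ell_k),\qquad\ell_{k+1}^\theta\le\ell_k^\theta(1+\theta\lambda_k/\ell_k).$$

Hence $\Delta_k\ell_k^\theta$ is nonincreasing, so $\ell_N/R\le\delta_N^{-1/\theta}$. Substitution in (12) gives $\delta_N^{1+2/\theta}\le2/(\epsilon^2N)$. □

For fixed $m$, much more is true. Whenever $\ell_k$ grows appreciably, a normalized dual iterate is separated from the much later ones by a hyperplane. The next lemma limits how often this can happen. Its proof uses a monotone integral, as in the length estimate of Manselli and Pucci (Ref. 13), and the square-root scale familiar from approximation by polytopes (Ref. 14).

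**Lemma 4.1.** Let $p^1,\dots,p^q$ lie in the unit ball of $\mathbb R^m$. Suppose that unit vectors $u^s$ and numbers $h_s\in(0,1]$ satisfy $\langle u^s,p^s-p^t\rangle\ge h_s$ for all $t>s$. Then

$$\sum_{s=1}^q h_s^{(m+1)/2}\le21\cdot4^m.$$

**Proof.** Let $\psi_s(y)=\min_{t\ge s}\|y-p^t\|$. On the ball $B$ of radius $4$ about the origin, $0\le\psi_1\le\dots\le\psi_q\le5$. For $s<q$, consider the cylinder of points

$$y=p^s+\xi u^s+w,\qquad1\le\xi\le2,\quad w\perp u^s,\quad\|w\|^2\le h_s.$$

It lies in $B$. On it, $\psi_{s+1}(y)\ge\xi+h_s$, by taking inner products with $u^s$. Also,

$$\psi_s(y)\le\sqrt{\xi^2+h_s}\le\xi+h_s/2.$$

Let $\omega_m$ be the volume of the unit ball, with $\omega_0=1$. Integrating $\psi_{s+1}-\psi_s$ over $B$ and summing gives

$$\tfrac12\omega_{m-1}\sum_{s<q}h_s^{(m+1)/2}\le5\cdot4^m\omega_m.$$

Now use $\omega_m\le2\omega_{m-1}$ and $h_q\le1$. □

**Theorem 4.2.** There is an absolute constant $C$ such that, for an admissible problem with $m$ constraints, under most violated constraint control and (8),

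$$e_N\le\frac{8}{\epsilon^2N}\exp\Big\{\frac{C\sqrt m}{1-\alpha}\,(1+\log_2N)^{(m-1)/(m+1)}\Big\}.$$

**Proof.** We may assume $\delta_N>1/N$. Partition $\{0,\dots,N-1\}$ into the intervals

$$I_s=\{k<N:2^{-s-1}<\delta_k\le2^{-s}\},\qquad s\ge0.$$

At most $1+\log_2N$ of them are nonempty, and we consider only these. Let $k(s)$ minimize $\tau_k\ell_k$ over $I_s$. For $k=k(s)$, put

$$h_s=\frac{\Delta_k}{2\tau_k\ell_k}\le\frac12,\qquad p^s=\frac{z^*-z^k}{\ell_k}.$$

Then $\|p^s\|\le1$. By (11),

$$\theta\tau_k\ell_k\sum_{l\in I_s}\frac{\lambda_l}{\ell_l}\le\sum_{l\in I_s}d_l\le\Delta_{\min I_s}\le2\Delta_k.$$

Consequently,

$$\log\frac{\ell_N}{R}\le\sum_{l<N}\frac{\lambda_l}{\ell_l}\le\frac4\theta\sum_sh_s.\tag{13}$$

Let $t\ge s+2$, $k=k(s)$ and $j=k(t)$. Then $\Delta_j\le\Delta_k/2$, so (9) gives

$$\langle z^*-z^j,v^k\rangle\le\langle z^*-z^k,v^k\rangle-\Delta_k/2.$$

The right side is positive, again by (9), and $\ell_j\ge\ell_k$. We may therefore divide the left side by $\ell_j$ and the right side by $\ell_k$. This yields

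$$\langle p^s-p^t,v^k\rangle\ge\tau_kh_s\ge\|v^k\|\,h_s/\sqrt m.$$

Apply Lemma 4.1 separately to the even and the odd $s$, to obtain

$$\sum_s(h_s/\sqrt m)^{(m+1)/2}\le42\cdot4^m.$$

By Hölder's inequality,

$$\sum_sh_s\le168\sqrt m\,(1+\log_2N)^{(m-1)/(m+1)}.$$

Combine this with (13) and (12). □

## 5. Construction of Worst-Case Problems

We first show that Theorem 4.1 is sharp up to a constant factor.

**Theorem 5.1.** For each $\alpha\in(0,1)$, there are constants $c,C>0$ with the following property. Given $N\ge1$ and a sequence $\alpha_k\in[\alpha,1]$, there is an admissible problem, with a $C^\infty$ objective and $m\le C\log^3(2N)$ constraints of the form (4), on which most violated constraint control gives

$$e_N\ge cN^{-(1-\alpha)/(3-\alpha)}.$$

The trajectory will have two stages. In the first, a few long dual steps make all residuals small while reducing $\Delta_k$ almost as little as (11) permits. In the second, two constraints pass their residual back and forth. Each stage needs a lemma, and we begin with the second stage.

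For $0<h<1$, let

$$Q=\begin{pmatrix}1&h-1\\h-1&1\end{pmatrix}.$$

Its eigenvalues are $h$ and $2-h$, the first with eigenvector $(1,1)$.

**Lemma 5.1.** Let $\tau>0$, $\zeta^0=0$ and $\rho^s=(\tau,\tau)-Q\zeta^s$. Set $\zeta^{s+1}=\zeta^s+\alpha'_s\rho_i^se^i$, where $\alpha'_s\in(0,1]$ and $i$ is the first index maximizing $\rho_i^s$. Then

$$\rho^s\ge0,\qquad2\tau(1-h)^s\le\rho_1^s+\rho_2^s\le2\tau.$$

Moreover, $\zeta^s\ge0$, and $\|\zeta^s\|_1$ is strictly increasing and at most $2s\tau$.

**Proof.** A step subtracts $\alpha'_s\rho_i^s$ from the selected component of $\rho^s$, and adds $(1-h)\alpha'_s\rho_i^s$ to the other. All the assertions follow by induction. □

This already shows that the exponent one in Theorem 4.2 cannot be raised.

**Corollary 5.1.** For each $N\ge1$, there is an admissible problem with two constraints on which most violated constraint control gives $e_N\ge1/(16N)$, for any parameters in $(0,1]$.

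**Proof.** Take $h=1/(2N)$, $f=\frac12\|\cdot\|^2$, $AA^T=Q$ and $b=-(h,h)$. Then $\mu=1$ and $z^*=(1,1)$, and the method is the recursion of Lemma 5.1 with $\tau=h$. Hence $\rho_1^N+\rho_2^N\ge h$, and

$$\|x^N-x^*\|^2=\langle\rho^N,Q^{-1}\rho^N\rangle\ge(\rho_1^N+\rho_2^N)^2/(2h)\ge1/(4N).\qquad\square$$

For the first stage, let $\theta=1-\alpha$ and $\eta_k=(k+k_0)^{-2/3}$. Starting from $\ell_0=G_0=1$, define

$$\lambda_k=\eta_k\ell_k,\qquad\tau_k=(1+6\eta_k)G_k/\ell_k,\qquad d_k=(\theta+\eta_k)\tau_k\lambda_k,$$

$$\ell_{k+1}=\ell_k+\lambda_k,\qquad G_{k+1}=G_k-d_k,\qquad W_k=(k+5)\tau_k^2+\sum_{i>k}\tau_i^2.$$

Until the end of the proof of Theorem 5.1, constants depend only on $\alpha$. The symbol $\asymp$ denotes comparability up to such constants.

**Lemma 5.2.** If $k_0$ is large enough, these sequences are positive and:

(i) $\eta_k\le\min\{\alpha/2,1/24\}$ and $(1-2\eta_k)\tau_k\le\tau_{k+1}<\tau_k$;

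(ii) $\theta\tau_{k-1}\le\tau_{k+1}$ and $\lambda_{k-1}\le\lambda_k$, for $k\ge1$;

(iii) $G_k\asymp\ell_k^{-\theta}$ and $\log\ell_k\ge ck^{1/3}$;

(iv) $W_k$ is nonincreasing and $W_k\le C\eta_k^2G_k$.

**Proof.** Since $\eta_{k+1}/\eta_k=1-O(\eta_k^{3/2})$, we have, uniformly in $k$ and large $k_0$,

$$\frac{G_{k+1}}{G_k}=1-\theta\eta_k+O(\eta_k^2),\qquad\frac{\tau_{k+1}}{\tau_k}=1-(1+\theta)\eta_k+O(\eta_k^2),$$

$$\frac{\lambda_{k+1}}{\lambda_k}=1+\eta_k+O(\eta_k^{3/2}).$$

As $0<\theta<1$, these give positivity, (i) and (ii). Fix such a $k_0$. Part (iii) follows from $\ell_{k+1}/\ell_k=1+\eta_k$ and $\sum\eta_k^2<\infty$.

For $i\ge k$, we have $\tau_i^2\le4G_k/\ell_i^2$. By (iii), $\ell_i$ grows faster than any power of $i$, which proves the bound in (iv). Finally,

$$W_k-W_{k+1}=(k+5)(\tau_k^2-\tau_{k+1}^2)\ge0.\qquad\square$$

**Proof of Theorem 5.1.** By Lemma 5.2, $\tau_k^2/G_k\asymp\ell_k^{-2-\theta}$, which tends to zero. Let $K$ be the least index with

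$$8N\tau_K^2\le G_K.\tag{14}$$

Then $K\ge1$, and minimality gives $\ell_K^{2+\theta}\asymp N$. Therefore,

$$G_K\asymp N^{-\theta/(2+\theta)},\qquad K\le C\log^3(2N).\tag{15}$$

Take $m=K+3$, and number the constraints $0,\dots,K+2$. For $0\le k\le K$, define

$$z^k=\sum_{i<k}\lambda_ie^i,\qquad L_k=-G_k,\qquad
r_i^k=\begin{cases}
-\tau_{k+1},&i\le k-2,\\
(1-\alpha_{k-1})\tau_{k-1},&i=k-1,\\
\tau_i,&k\le i<K,\\
\tau_K,&i=K,\ K+1,\\
\tau_{k+1},&i=K+2.
\end{cases}$$

Next apply Lemma 5.1 with $\tau=\tau_K$ and $\alpha'_s=\alpha_{K+s}$, choosing $h$ so small that

$$\tau_K(1-h)^N>\tau_{K+1}.\tag{16}$$

For $k=K+s$, $1\le s\le N$, obtain $z^k$ and $r^k$ from $z^K$ and $r^K$ by replacing coordinates $K,K+1$ with $\zeta^s$ and $\rho^s$, respectively. Put

$$L_k=L_K+\tau_K\|\zeta^s\|_1-\tfrac12\langle\zeta^s,Q\zeta^s\rangle.$$

Finally, set

$$x^k=(r^k,0),\qquad x^*=(0,\sqrt{G_K}),\qquad z^*=e^{K+2},\qquad L_*=-G_K/2.$$

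Writing $\bar k=\min\{k,K\}$, we have

$$\|r^k\|^2\le W_{\bar k}.\tag{17}$$

We verify (5) with a modulus independent of $N$. There are four cases.

*Case 1: $j<k\le K$.* Since $r_i^k\le\theta\tau_i$ for $i<k$,

$$E_{jk}=\sum_{i=j}^{k-1}(\alpha-\eta_i)\tau_i\lambda_i,\qquad E_{kj}=\sum_{i=j}^{k-1}(d_i-\lambda_ir_i^k)\ge\sum_{i=j}^{k-1}\eta_i\tau_i\lambda_i.$$

Both are at least $\eta_j^2G_j$. By (17) and Lemma 5.2(iv),

$$\|x^j-x^k\|^2\le4W_j\le4C\eta_j^2G_j.\tag{18}$$

*Case 2: $j<K<k=K+s$.* Substitution gives

$$E_{jk}-E_{jK}=E_{kj}-E_{Kj}=\tfrac12\langle\zeta^s,Q\zeta^s\rangle\ge0.$$

Thus the lower bounds of Case 1 persist. So does (18), by (17).

*Case 3: $K\le j<k$.* The vector $w=\zeta^{k-K}-\zeta^{j-K}$ is nonzero, and

$$E_{jk}=E_{kj}=\tfrac12\langle w,Qw\rangle\ge\tfrac14\|Qw\|^2=\tfrac14\|x^j-x^k\|^2>0.$$

*Case 4: one index is $*$.* For $k\le K$, we have $E_{*k}=G_k-G_K/2$. For $k>K$, Lemma 5.1 and (14) give

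$$E_{*k}\ge G_K/2-2N\tau_K^2\ge G_K/4.$$

Hence $E_{*k}\ge G_{\bar k}/4$ for all $k$.

For $1\le k\le K$, Lemma 5.2(i) and (ii) give

$$\langle z^*-z^k,r^k\rangle\ge\tau_{k+1}(\ell_k-2\lambda_{k-1})\ge(1-2\eta_k)^2(1+6\eta_k)G_k\ge(1+\eta_k)G_k.$$

The final bound also holds for $k=0$, when the left side is $\tau_1$. For $k=K+s$, we have $E_{k*}=E_{K*}+\frac12\langle\zeta^s,Q\zeta^s\rangle$. Thus, for all $k$,

$$E_{k*}\ge\eta_{\bar k}G_{\bar k}+G_K/2,\qquad\|x^k-x^*\|^2\le C\eta_{\bar k}^2G_{\bar k}+G_K.$$

The four cases prove (5) for some $\mu=\mu(\alpha)>0$. Proposition 2.1 now supplies an admissible problem with $\|z^*\|_1=1$.

It remains to identify its iterates. For $k<K$, constraint $k$ has residual $\tau_k$, while every other residual has absolute value at most $\tau_{k+1}$. So constraint $k$ is selected. For $K\le k<K+N$, Lemma 5.1 and (16) show that the selected constraint is the one prescribed by that lemma. In both cases, Observation 3.1 shows that the next iterate is $(x^{k+1},z^{k+1})$.

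The last coordinate gives $\|x^N-x^*\|^2\ge G_K$. Hence $e_N\ge\mu^2G_K$, and (15) completes the proof. □

We finish by showing that neither strict underrelaxation nor the choice of control can be dropped from Section 4. The construction is a spiral in the spirit of the coordinate descent examples of Powell (Ref. 15) and Bolte and Pauwels (Ref. 16).

**Theorem 5.2.** There is an absolute constant $c>0$ such that, for each $N\ge1$, admissible problems with $C^\infty$ objectives exist as follows:

(a) one with three constraints, on which most violated constraint control with $\alpha_k\equiv1$ gives $e_N\ge c$;

(b) for any prescribed sequence $\alpha_k\in[\epsilon,1]$, one with four constraints, on which cyclic control gives $e_N\ge c\epsilon^2$.

**Proof.** Put $\nu=0$ and $\epsilon=1$ in case (a), and $\nu=1$ in case (b). Let $m=3+\nu$. Number the steps and their parameters from $10$, and put $\alpha_9=1$. Read coordinates modulo $m$, with coordinate $10$ first in the cyclic order.

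For $j\ge10$, write $J=j+\nu$ and define

$$\lambda_j=4^j-2^j,\qquad u_j=8^{-j},\qquad p_J=2^{1-J}-2\cdot4^{-J},\qquad q_J=2^{-1-J}-4^{-J}.$$

The formulas for $\lambda_j$ and $u_j$ are also used for smaller positive $j$. Set

$$r^j=p_Je^J-q_Je^{J+1}+u_je^j+(1-\alpha_{j-1})u_{j-1}e^{j-1},\tag{19}$$

$$x^j=(r^j,0),\qquad z^j=\sum_{l=10}^{j-1}\lambda_le^l,\qquad L_j=-\sum_{l\ge j}(1-\alpha_l/2)u_l\lambda_l,$$

$$x^*=(0,1),\qquad z^*=2^{12}(1,\dots,1),\qquad L_*=1/50.$$

Then $-2^{1-j}\le L_j<0$ and $\|r^j\|\le3\cdot2^{-j}$. Also $q_J>0$, $p_J-q_J\ge2^{-J}$, and

$$p_J\lambda_l-q_J\lambda_{l+1}=2\cdot4^{l-J}-2^{l-J}.\tag{20}$$

This expression is at least one for $l\ge J$, and is negative for $l\le J-2$. To estimate $\sigma_{jk}=\langle z^k-z^j,r^j\rangle$, pair the terms with indices $l,l+1$, where $l\equiv J\pmod m$.

If $k>J$, the first two terms of (19) contribute at least one to $\sigma_{jk}$, by (20). Indeed, an unpaired final term is larger than the corresponding pair. The other two terms contribute nonnegatively. Hence $E_{jk}\ge1/2$.

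If $k\le j-2$, the first two terms contribute at least

$$2^{-m}-2\cdot4^{-m}\ge7/128.$$

This bound comes from the pair $(j-3,j-2)=(J-m,J-m+1)$, or from its second member alone when $k=j-2$. Every earlier pair, and any unpaired initial term, contributes nonnegatively. The last two terms of (19) subtract at most $u_{j-1}4^j/3\le1/384$. Therefore,

$$E_{jk}\ge\sigma_{jk}>1/20,\qquad k\le j-2.\tag{21}$$

The remaining cases are $k=j-1$ and, when $\nu=1$, $k=j+1$. In each of them, with $l=\min\{j,k\}$,

$$E_{jk}=\alpha_lu_l\lambda_l/2\ge\epsilon2^{-l-2}.$$

For all pairs, $\|x^j-x^k\|^2\le2^{-\min\{j,k\}}$.

Next, $1/50<E_{*j}<1/40$, $\|x^j-x^*\|^2\le2$, and

$$E_{j*}=\langle z^*,r^j\rangle+\sigma_{j,10}-E_{*j}.$$

For $j\ge12$, this exceeds $1/40$, by (21) and $\langle z^*,r^j\rangle>0$. For $j=10,11$, the same bound follows from $\langle z^*,r^j\rangle\ge1$ and $\sigma_{j,10}\ge-2^{-10}$.

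Thus (5) holds with $\mu=\epsilon/100$. Apply Proposition 2.1 to the indices $10,\dots,N+10$ and $*$. By (19), $r_j^{j+1}=(1-\alpha_j)r_j^j$. In case (a), constraint $j$ is also the unique most violated one. Observation 3.1 shows that the method generates the prescribed points.

All these points are at distance at least one from $x^*$, while $\|z^*\|_1\le2^{14}$. This proves both assertions. □

## 6. Final Remarks

Strict underrelaxation enters the upper bounds only through (11). Since part of the residual remains after the step, a long move of a multiplier forces a proportional gain in the dual value. An exact projection has no such property. Under cyclic control, the selected residual may be too small for the property to help.

Theorem 5.1 uses only $O(\log^3N)$ constraints, with orthonormal rows. Hence the exponent in Theorem 4.1 cannot be improved even if the constant may depend polynomially on $m$ and on the condition number of $A$. Nor does any prescribed sequence of parameters in $[\epsilon,1]$, with $\epsilon>0$ fixed, give a uniform $O(N^{-1/3})$ bound under most violated constraint control. On the other hand, taking $\alpha_k\equiv1/\log N$ for a given large $N$, Theorem 4.1 gives

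$$e_N=O\big(N^{-1/3}\log^{2/3}N\big).$$

The lower bounds concern uniform guarantees. The objective depends on $N$ and on the prescribed parameters, so there is no conflict with the convergence theorem of Ref. 3 or with faster asymptotic rates for a fixed problem. They also do not determine the rate for a particular objective, such as the Euclidean one in Ref. 10.

For fixed $m\ge2$ and $\alpha<1$, Theorem 4.2 and Corollary 5.1 determine the exponent but leave a subpolynomial gap. We do not know whether the exponential factor in Theorem 4.2 can be replaced by a constant depending on $m$ and $\alpha$.
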